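# A Priori Error Estimation Uniform in the Interface Width for Physics-Informed Neural Networks Solving the Allen–Cahn Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known a priori estimate for Physics-Informed Neural Networks (PINNs) solving the Allen–Cahn equation multiplies the loss by a Grönwall factor. On the time scale on which interfaces of width $\epsilon$ move, this factor is $\exp(c/\epsilon^2)$. For data with developed interfaces, we prove an estimate whose constant is independent of $\epsilon$. It holds in every dimension and past all singularities of the interface. It uses only the mean-square residual and needs no spectral assumption. If the loss is $\epsilon\mathcal A$ and $d\le3$, the time-averaged total error for generic or mean-convex interfaces is of order $\epsilon+\sqrt{\mathcal A}$ up to a logarithm, and the exponent of $\mathcal A$ is optimal. We also state the bound in terms of the Residuals-RAE training loss on Latin hypercube points.

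## 1. Introduction

PINNs [2] approximate the solution of a partial differential equation by minimizing its mean-square residual at collocation points. Their error is usually divided into approximation, generalization and optimization errors. All three concern the residual, and a stability estimate must transfer them to the solution [3, 4]. For phase field models this transfer is the weak step.

For the Allen–Cahn (AC) equation $u_t-\epsilon^2\Delta u+f(u)=0$, Zhang et al. [1, Theorems 3.2 and 3.3] bound the total error by
$$\mathcal E(\theta)^2\le C_T\,\frac{e^{(1+2M)T}-1}{1+2M}.\tag{1.1}$$
Here $M$ is a Lipschitz constant of $f$, and $C_T$ collects the training and sampling errors. Interfaces move at times $T\sim\epsilon^{-2}$, where (1.1) requires a loss below $\exp(-c/\epsilon^2)$. Later estimates for neural AC solvers [5, 6] are also stated for fixed $\epsilon$.

For finite elements, spectral estimates reduce the constant to a power of $1/\epsilon$ [7, 8]. Bartels, Müller and Ortner [9] pass topological changes under a hypothesis on the principal eigenvalue of the linearization. These constants still diverge as $\epsilon\to0$.

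Results uniform in $\epsilon$ are known in three settings. Fischer, Laux and Simon [10] obtain the rate $O(\epsilon)$ for exact solutions while the limiting mean curvature flow is smooth, and [11] treats sharp planar interfaces past circular topology changes. Past general singularities, comparison arguments cover exact solutions [12, 13] and schemes with a maximum principle [14]. For residuals controlled only in mean square, Mugnai and Röger [15] prove compactness in dimensions two and three, without a rate.

In this work we prove, to our knowledge for the first time, a rate that is uniform in $\epsilon$, holds past all singularities, and requires only a mean-square residual. Write the loss as $\epsilon\mathcal A$. The interior part of $\mathcal A$ is the Allen–Cahn action [16], which formally measures the $L^2$ distance between the velocity and the curvature of the interface. For $\epsilon^2T$ bounded, Theorem 3.2 gives
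$$\frac{\mathcal E(\theta)^2}{T}\le C\big(\omega(\gamma)+\gamma\big),\qquad \gamma=C\eta\ln\frac1\eta,\qquad \eta=\epsilon+\mathcal A^{1/\max\{2,d-1\}}.\tag{1.2}$$
Here $\omega(\gamma)$ is the average volume between the levels $\pm\gamma$ of the level set flow. It is $O(\gamma)$ for generic and for mean-convex interfaces. For generic interfaces we also obtain the bound $C\mathcal A^{1/(d+1)}\ln(1/\mathcal A)$, in which $\epsilon$ does not appear.

The difficulty is that $\mathcal A$ need not tend to zero with $\epsilon$. The network may then contain many droplets of the wrong phase, so it cannot be linearized around the solution or trapped between pointwise barriers. We control its energy with three tools:

- a mean-square form of the gradient bound of Modica and Ilmanen [17, 18] (see [19] for an earlier integral bound);
- a moving weight, which develops the test function in Ilmanen's inclusion theorem [20];
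- a diffuse Sobolev inequality, modelled on those of Allard and Michael–Simon [21, 22].

The paper is organized as follows. Section 2 fixes the setting. Section 3 contains the error analysis and examples, and Section 4 concludes. Auxiliary results and the proofs of the lemmas are in the appendices.

## 2. Preliminary Study of the Setting

### 2.1. Basic setup and notation

Let $d\ge2$, $D=(-1,1)^d$, $0<\epsilon\le1$, $T\ge1$ and $\Omega=D\times(0,T)$. Periodic functions are regarded as functions on $\mathbb T=\mathbb R^d/(2\mathbb Z)^d$. Set
$$f(u)=u^3-u,\qquad W(u)=\tfrac14(1-u^2)^2,\qquad S=\epsilon^2T,\qquad p=\max\{2,d-1\}.$$
For $|q|\le1$ put $A_q=I-q\otimes q$. Let
$$\mathcal V=H^1(0,T;L^2(\mathbb T))\cap L^2(0,T;H^2(\mathbb T))\cap L^\infty(0,T;W^{1,\infty}(\mathbb T)).$$
Constants $C,c>0$ depend only on $d$ and on a bound $M_0\ge1$ introduced below. They never depend on $\epsilon$, $T$ or the network.

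### 2.2. The Residuals-RAE weighting scheme

Let $R_i$ be the interior residuals of the current network at the collocation points, and let a bar denote the average over $i$. The weights of [1] are
$$\lambda^{(i)}=\frac{\beta}{k_{int}}\sum_{j\in\mathcal S_i}\frac{|R_j|}{\overline{|R|}}+(1-\beta)\lambda^{(i)}_{\rm old},\qquad 0<\beta\le1,\quad \lambda^{(i)}_{\rm old}\ge0,$$
where $\mathcal S_i$ consists of the $k_{int}$ nearest points, counting $i$ itself. Keeping only $j=i$ and using $\overline{|R|^3}\ge\overline{|R|}\;\overline{R^2}$ gives
$$\overline{\lambda R^2}\ge(\beta/k_{int})\,\overline{R^2}.\tag{2.1}$$
This holds at every iteration, whether or not training converges.

### 2.3. The level set flow

Let $\varphi_0$ be periodic and $1$-Lipschitz. Let $\varphi(x,s)$ be the continuous viscosity solution of $\varphi_s=A_{\nabla\varphi/|\nabla\varphi|}:\nabla^2\varphi$ with datum $\varphi_0$ [23, 24]. Define
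$$\omega(\gamma)=\frac1S\int_0^S\big|\{x\in D:|\varphi(x,s)|\le\gamma\}\big|\,ds.$$
Thus $\omega(\gamma)\to0$ as $\gamma\to0$ exactly when $\{\varphi=0\}$ is a null set in $D\times(0,S)$.

Each set $K=\{\varphi\ge a\}$, with time slices $K_s$, has two standard properties [23, 25]. The first says that $1_K$ is a viscosity subsolution. The second is comparison with shrinking spheres.

**(P1)** If a smooth $\Xi$, restricted to $K$, has a local minimum at a point with $s>0$, then $\Xi_s\le A_q:\nabla^2\Xi$ there for some $|q|\le1$. If $\nabla\Xi\ne0$, then $q=\nabla\Xi/|\nabla\Xi|$.

**(P2)** If $x\in K_s$ and $0\le s'<s$, then $\operatorname{dist}(x,K_{s'})^2\le2(d-1)(s-s')$.

## 3. Physics-Informed Neural Networks for the Allen–Cahn Equation

### 3.1. Allen–Cahn Equation

We consider the periodic problem
$$u_t-\epsilon^2\Delta u+f(u)=0\ \text{ in }\Omega,\qquad u(\cdot,0)=\psi=\tanh\frac{\varphi_0}{\sqrt2\,\epsilon},\tag{3.1}$$
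under the energy bound
$$\int_D\Big(\frac\epsilon2|\nabla\psi|^2+\frac{W(\psi)}\epsilon\Big)\le M_0.\tag{3.2}$$
The interface need not be smooth. The solution belongs to $\mathcal V$ and satisfies $|u|\le1$.

### 3.2. Physics-Informed Neural Networks

A network $u_\theta\in C^2(\overline\Omega)$ is called *admissible* if $|u_\theta|\le M_0$ in $\Omega$ and $\epsilon|\nabla u_\theta|\le M_0$ on $\partial D\times[0,T]$. These bounds play the role of the constants $M$ and $\tilde C$ of [1].

On the face $\Gamma_i=\{x_i=1\}$ write $[w](x)=w(x)-w(x-2e_i)$. The residuals are
$$R_{int}=\partial_tu_\theta-\epsilon^2\Delta u_\theta+f(u_\theta),\qquad R_{tb}=u_\theta(\cdot,0)-\psi,\qquad R_{sb1}=[u_\theta],\qquad R_{sb2}=[\partial_iu_\theta].$$
The generalization error is
$$\mathcal E_G(\theta)^2=\|R_{int}\|^2_{L^2(\Omega)}+\|R_{tb}\|^2_{L^2(D)}+\sum_{i=1}^d\int_0^T\!\!\int_{\Gamma_i}\big(\epsilon R_{sb1}^2+\epsilon^3R_{sb2}^2\big).$$
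The training error $\mathcal E_T(\theta)^2$ replaces each integral by the measure of its box times the average over a Latin hypercube sample. The sample sizes are $M_{int}$, $M_{tb}$ and $M_{sb}$ per face, and the interior summands carry the weights $\lambda^{(i)}$. As in [1], the total error is
$$\mathcal E(\theta)^2=\|u_\theta-u\|^2_{L^2(\Omega)}+2\epsilon^2\|\nabla(u_\theta-u)\|^2_{L^2(\Omega)}.$$

### 3.3. Error Analysis

#### 3.3.1. Bounds from the Residuals

The lemmas of this subsection are proved in Appendix B. The first moves the initial and boundary residuals into the interior.

**Lemma 3.1.** *Let $u_\theta$ be admissible, with $\mathcal E_G(\theta)^2\le\epsilon\mathcal A$ and $\mathcal A\le1$. There is $v\in\mathcal V$ with $v(0)=\psi$, $|v|\le C$ and*
$$\|v_t-\epsilon^2\Delta v+f(v)\|^2_{L^2(\Omega)}\le C_0\epsilon\mathcal A,\qquad \mathcal E(\theta)^2\le8\|v-u\|^2_{L^2(\Omega)}+C\epsilon\sqrt{T\mathcal A}.$$

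In Lemmas 3.2–3.4 and Theorem 3.1 we use the slow time $s=\epsilon^2t$, and $\iint$ denotes $\int_0^S\!\int_D dx\,ds$. For $v\in\mathcal V$ with $v(0)=\psi$, set
$$h=\Delta v-\epsilon^{-2}f(v),\qquad r=v_s-h,\qquad \mu=\frac\epsilon2|\nabla v|^2+\frac{W(v)}\epsilon,\qquad \xi=\frac\epsilon2|\nabla v|^2-\frac{W(v)}\epsilon.$$
The first bound of Lemma 3.1 then reads $\epsilon\iint r^2\le C_0\mathcal A$. The stress tensor $\Sigma=\mu I-\epsilon\nabla v\otimes\nabla v$ satisfies
$$\operatorname{div}\Sigma=-\epsilon h\nabla v,\qquad \operatorname{tr}\Sigma=(d-1)\mu-\xi,\qquad \Sigma=\Sigma_+-\xi^+\nu\otimes\nu.\tag{3.3}$$
Here $\nu=\nabla v/|\nabla v|$ and $\Sigma_+=\mu A_q$ with $q=(1-\xi^-/\mu)^{1/2}\nu$. We put $q=\nu=0$ where $\nabla v=0$.

**Lemma 3.2 (gradient bound in mean square).** *There is a function $y\ge0$ such that*
$$\iint y^2\le\frac{d+2}4\,\epsilon\iint r^2,\qquad \xi^+\le\epsilon y\sqrt{2\mu},\qquad \epsilon|\nabla v|\le\frac{1-v^2}{\sqrt2}+\sqrt2\,\epsilon^{3/2}y.$$
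*In particular $\epsilon|\nabla u|\le1$.*

**Lemma 3.3 (moving weight).** *Let $K=\{\varphi\ge a\}$, $\ell>0$ and $\Lambda\ge1$. There is an upper semicontinuous $\zeta:\mathbb T\times[0,\infty)\to(0,1]$, smooth in $x$, such that:*

1. *$\zeta=1$ where $\operatorname{dist}(x,K_s)\le\Lambda\ell/8$, and $\zeta=e^{-\Lambda}$ where $\operatorname{dist}(x,K_s)\ge2\Lambda\ell$;*
2. *$\ell|\nabla\zeta|+\ell^2|\nabla^2\zeta|\le C\zeta$;*
3. *in distributions on $\{s>0\}$,*
$$\partial_s(\zeta^2)\le\min_{|q|\le1}\big\{A_q:\nabla^2(\zeta^2)-2A_q(\nabla\zeta,\nabla\zeta)\big\}+C\ell^{-2}\zeta^4.$$

**Lemma 3.4 (diffuse Sobolev inequality).** *At almost every time, each smooth $\zeta:\mathbb T\to(0,1]$ with $\epsilon|\nabla\zeta|\le\zeta/8$ satisfies*
$$X\le C(\epsilon^2+m^{2/p})(\mathcal D+m),$$
*where*
$$X=\int\zeta^4\mu,\qquad m=\int\zeta^2\mu,\qquad \mathcal D=\int\big(\epsilon\zeta^2h^2+\Sigma_+(\nabla\zeta,\nabla\zeta)+y^2\big).$$

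The last lemma treats losses too small to create droplets, using barriers in the manner of Fife and McLeod [26]. It is not needed for (1.2). Let $u^a$ solve (3.1) with $\varphi_0+a$ in place of $\varphi_0$.

**Lemma 3.5.** *Let $v$ be as in Lemma 3.1 and $\alpha=(\epsilon^{1-d}\mathcal A)^{1/2}\le c$. Then, with $k=C\sqrt S\,\alpha$,*
$$\|v-u\|^2_{L^2(\Omega)}\le C\int_\Omega(u^{k}-u^{-k})+CT\alpha^2.$$

#### 3.3.2. Bounds on the Total Approximation Error

We first show that the interface of the network follows the level set flow.

**Theorem 3.1.** *There is a constant $C_*$ with the following property. Let $v\in\mathcal V$, $v(0)=\psi$, $\epsilon\le\eta\le\frac12$ and $\epsilon\iint r^2\le C_0\eta^p$. Suppose that*
$$\gamma:=C_*\sqrt{1+S}\;\eta\ln(1/\eta)\le1.$$
*Then, for almost every $s\in(0,S)$,*
$$\int_{\{|\varphi(\cdot,s)|\ge\gamma\}}\big(\mu+|v-\operatorname{sign}\varphi|^2\big)\,dx\le C\eta^p.$$

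**Proof of Theorem 3.1.** By the symmetry $(v,\varphi)\mapsto(-v,-\varphi)$, it suffices to treat $K=\{\varphi\ge\gamma\}$. Let $L$ be a large constant, and put
$$\ell=L\sqrt{1+S}\,\eta,\qquad \Lambda=(p+1)\ln(1/\eta),\qquad \gamma=3\Lambda\ell.$$
The constants below do not depend on $L$. Take $\zeta$ from Lemma 3.3. For large $L$ it satisfies the hypothesis of Lemma 3.4, and we define $X,m,\mathcal D$ accordingly.

*Step 1: the initial energy.* On $\{\varphi_0\le\gamma/3\}$ the distance to $K_0$ is at least $2\Lambda\ell$, so $\zeta=e^{-\Lambda}$. Elsewhere, since $\ell\ge\epsilon$,
$$\mu(\cdot,0)\le\frac{(1-\psi^2)^2}{2\epsilon}\le8\epsilon^{-1}e^{-2\Lambda\ell/\epsilon}\le8\ell^{-1}e^{-2\Lambda}.$$
Together with (3.2) this gives $m(0)\le C\eta^p$. Also $\limsup_{s\downarrow0}m(s)\le m(0)$, because $\zeta$ is upper semicontinuous and $\mu\in C([0,S];L^1)$.

*Step 2: the energy inequality.* We have $\partial_s\mu=\epsilon\operatorname{div}(v_s\nabla v)-\epsilon hv_s$ and $v_s=h+r$. Test this identity with a time mollification of $\zeta^2$, use Lemma 3.3(3), and remove the mollification. By (3.3),
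$$-\int\epsilon h\nabla v\cdot\nabla(\zeta^2)=-\int\Sigma:\nabla^2(\zeta^2).$$
Choosing in Lemma 3.3(3) the vector $q$ of $\Sigma_+$ at each point, we obtain, in distributions,
$$m'\le-2\int\Sigma_+(\nabla\zeta,\nabla\zeta)+\frac{CX}{\ell^2}+\int\xi^+|\nabla^2(\zeta^2)|-\int\epsilon\zeta^2h(h+r)+\int\epsilon|r||\nabla v||\nabla(\zeta^2)|.$$
Lemmas 3.2 and 3.3(2) and $\epsilon\le\ell$ give
$$\xi^+|\nabla^2(\zeta^2)|\le y^2+C\ell^{-2}\zeta^4\mu,\qquad \epsilon|r||\nabla v||\nabla(\zeta^2)|\le\epsilon r^2+C\ell^{-2}\zeta^4\mu.$$
Moreover $-h(h+r)\le\frac12(r^2-h^2)$. Put $J=2\int(\epsilon r^2+y^2)$, so that $\int_0^SJ\le C\eta^p$. Lemma 3.4 now yields
$$m'+\tfrac12\mathcal D\le C_1\ell^{-2}(\epsilon^2+m^{2/p})(\mathcal D+m)+J.\tag{3.4}$$

*Step 3: closing the estimate.* As long as
$$C_1\ell^{-2}(\epsilon^2+m^{2/p})\le\frac1{2(1+S)},\tag{3.5}$$
inequality (3.4) gives $m'\le m/(1+S)+J$, and hence $m\le C_2\eta^p$. Choose $L^2\ge2C_1(1+(2C_2)^{2/p})$. Then (3.5) holds whenever $m\le2C_2\eta^p$. Since $m'$ is bounded above by an integrable function, $m$ has a representative without upward jumps. A continuation argument shows that $m\le C_2\eta^p$ for almost every $s$. We call such times good.

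*Step 4: identifying the phase.* Let $\Phi(z)=\int_z^\infty(1-w^2)^+dw\in[0,\frac43]$. Elementary estimates give
$$|\nabla\Phi(v)|\le C\mu,\qquad \min\{\Phi(v),\tfrac43-\Phi(v)\}\le4\epsilon\mu,\qquad (v-1)^2\le C(\Phi(v)+\epsilon\mu).\tag{3.6}$$
Put $\rho=\Lambda\ell/8\in[\epsilon,1]$, and let $\bar\Phi(x,s)$ be the mean of $\Phi(v(\cdot,s))$ over $B_\rho(x)$. This mean is continuous in $(x,s)$. If $x\in K_s$ and $s$ is good, then $\zeta=1$ on $B_\rho(x)$. Poincaré's inequality and (3.6) give, for large $L$,
$$\min\{\bar\Phi,\tfrac43-\bar\Phi\}\le C\rho^{1-d}\int_{B_\rho(x)}\mu\le C\rho^{1-d}\eta^p\le CL^{1-d}\le\tfrac13.\tag{3.7}$$

On $K_0$ we have $\bar\Phi<\frac23$, since $\psi>0$ on the corresponding balls. Suppose that $\bar\Phi\ge\frac23$ somewhere on $K\cap\{s\le S\}$, and let $(x_*,s_*)$ be such a point with the smallest time. By (P2), it is a limit of points of $K$ at earlier good times. At those points $\bar\Phi<\frac23$, so $\bar\Phi\le\frac13$ by (3.7). This contradicts continuity.

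Thus the minimum in (3.7) equals $\bar\Phi$, and $\int_{B_\rho(x)}\Phi(v)\le C\rho\int_{B_\rho(x)}\mu$. Cover $K_s$ by such balls with bounded overlap. The last inequality in (3.6) gives $\int_{K_s}(v-1)^2\le Cm$. ∎

We can now prove the main result.

**Theorem 3.2.** *Assume (3.2). Let $u_\theta$ be admissible with $\mathcal E_G(\theta)^2\le\epsilon\mathcal A$, where $\mathcal A>0$ and $\eta=\epsilon+\mathcal A^{1/p}\le\frac12$.*

*(a) For every $\varphi_0$,*
$$\frac{\mathcal E(\theta)^2}T\le C\big(\omega(\gamma)+\gamma\big),\qquad \gamma=C_*\sqrt{1+S}\;\eta\ln\frac1\eta.$$

*(b) For every $\varphi_0$, $\epsilon$, $T$ and $\delta\in(0,1)$ there is a set $\mathcal N\subset\mathbb R$ of measure at most $\delta$, independent of the network, with the following property. If $a\notin\mathcal N$ and the hypotheses hold for the problem with $\varphi_0+a$ in place of $\varphi_0$, then*
$$\frac{\mathcal E(\theta)^2}T\le\frac{C\sqrt{1+S}}\delta\,\min\Big\{\eta\ln\frac1\eta,\ \mathcal A^{\frac1{d+1}}\ln\frac1{\mathcal A}\Big\}.$$

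**Proof of Theorem 3.2.** Take $v$ from Lemma 3.1. That lemma gives $\mathcal E^2\le CT$, which settles (a) when $\gamma>1$. Otherwise apply Theorem 3.1 to $v$ and to $u$, with the same $\eta$. Both functions are bounded, so
$$T^{-1}\|v-u\|^2_{L^2(\Omega)}\le C\omega(\gamma)+C\eta^p.$$
Since $\epsilon\sqrt{\mathcal A}\le\eta^2$, Lemma 3.1 proves (a).

For (b), let $\pi_1$ be the image of $S^{-1}dx\,ds$ under $-\varphi$. Let $\pi_2$ be the Stieltjes measure of the nondecreasing function $a\mapsto T^{-1}\int_\Omega u^a$. Their total mass is at most $3\cdot2^d$. By Lemma A.2, outside a set of measure at most $\delta$,
$$(\pi_1+\pi_2)([a-k,a+k])\le Ck/\delta\qquad\text{for all }k>0.\tag{3.8}$$
The level set solution with datum $\varphi_0+a$ is $\varphi+a$. For it, (3.8) gives $\omega(\gamma)\le C\gamma/\delta$, and (a) yields the first bound.

For the second bound we may assume $\mathcal A\le c$, because $\mathcal E^2\le CT$. If $\mathcal A\ge\epsilon^{d+1}$, then $\eta\le2\mathcal A^{1/(d+1)}$ and the first bound suffices. If $\mathcal A<\epsilon^{d+1}$, then $\alpha\le\mathcal A^{1/(d+1)}$ in Lemma 3.5. That lemma, (3.8) and Lemma 3.1 give $\mathcal E^2/T\le C\delta^{-1}\sqrt{1+S}\,\alpha$. ∎

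We next pass to the training error. The sampling term has order $M^{-1}\ln M$, compared with $M^{-1/2}$ in [1]. For independent points such fast rates are known [27].

**Theorem 3.3.** *Let $\Theta\subset[-R,R]^P$ be a fixed set of parameters of admissible networks. Suppose that on $\Theta$ the functions $R_{int}$, $R_{tb}$, $\epsilon^{1/2}R_{sb1}$, $\epsilon^{3/2}R_{sb2}$ are bounded by $G$ and are $GH$-Lipschitz in $\theta$ for the maximum norm, where $R,H\ge1$. For $\sigma\in(0,1)$ put*
$$\kappa(M)=\frac{G^2}{M}\Big(P\ln(3RHM)+\ln\frac1\sigma\Big).$$
*With probability at least $1-\sigma$, every $\theta\in\Theta$ satisfies $\mathcal E_G(\theta)^2\le\epsilon\mathcal A$ for*
$$\epsilon\mathcal A:=\frac{2k_{int}}\beta\,\mathcal E_T(\theta)^2+C\big(T\kappa(M_{int})+\kappa(M_{tb})+T\kappa(M_{sb})\big).$$
*Hence Theorem 3.2 applies with this $\mathcal A$ at every training iterate in $\Theta$ for which $\eta\le\frac12$.*

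**Proof of Theorem 3.3.** Rescale one box to the unit cube, and let $g_\theta$ be one of the residuals on it. The sample points $X_i$ have coordinates $(\pi_j(i)-U_{ij})/M$, with independent uniform permutations $\pi_j$ and uniform $U_{ij}\in[0,1]$. Apply Lemma A.3 and Jensen's inequality conditionally, one coordinate at a time. This gives $\mathbb E\prod_i\phi(X_i)\le\|\phi\|_{L^2}^M$ for bounded $\phi\ge0$.

Take $\phi=\exp(-g_\theta^2/2G^2)$ and use $e^{-z}\le1-z/2$ on $[0,1]$. Markov's inequality shows that, with probability at least $1-e^{-x}$,
$$\int g_\theta^2\le\frac2M\sum_ig_\theta(X_i)^2+\frac{4G^2x}M.$$
The set $\Theta$ has a $1/(HM)$-net with at most $(3RHM)^P$ points. Moving to a net point changes $g_\theta^2$ by at most $2G^2/M$. A union bound over the net and the $2d+2$ residuals, followed by (2.1), completes the proof. ∎

### 3.4. Examples

#### 3.4.1. The exponent is optimal for $d\le3$

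Let $\varphi_0=\pi^{-1}\cos\pi x_1$ and $T=\epsilon^{-2}$. Then $\varphi=\varphi_0$ and $\omega(\gamma)\le C\gamma$. For $0<\lambda\le\frac12$, consider $w(x,t)=u(x-\lambda\epsilon^2te_1,t)$. Its only nonzero residual is $-\lambda\epsilon^2\partial_1w$. Since the energy of $u$ decreases, $\mathcal E_G^2\le C\epsilon\lambda^2$.

Theorem 3.1 gives $\|u(t)-\operatorname{sign}\varphi_0\|_{L^2}^2\le C\epsilon\ln(1/\epsilon)$. Translating $\operatorname{sign}\varphi_0$ by $\lambda s$ changes it on a set of volume $2^d\lambda s$. Therefore
$$T^{-1}\|w-u\|^2_{L^2(\Omega)}\ge c\lambda-C\epsilon\ln(1/\epsilon).$$
Tanh networks with two hidden layers approximate $w$ in $C^2(\overline\Omega)$ [28], so some networks satisfy the same bounds. Taking $\mathcal A=C\lambda^2$ and letting $\epsilon\to0$ shows that $\mathcal A^{1/2}$ in Theorem 3.2(a) cannot be replaced by a higher power.

#### 3.4.2. Mean-convex interfaces

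Suppose that $\varphi_0$ is smooth with nonzero gradient near its zero set, and that $\{\varphi_0>0\}$ is strictly mean convex. For small $\gamma$, the smooth short-time flow gives $\{\varphi(\cdot,s_0)\ge-\gamma\}\subset\{\varphi_0\ge2\gamma\}$ with $s_0=C'\gamma$ and $C'=C'(\varphi_0)$. The flow preserves inclusions. Hence, with $V(s)=|\{\varphi(\cdot,s)\ge-\gamma\}|$,
$$S\,\omega(\gamma)\le\int_0^S\big(V(s)-V(s+s_0)\big)\,ds\le2^dC'\gamma.$$
Theorem 3.2(a) then gives the rate $\eta\ln(1/\eta)$ with no exceptional set, through neck pinches and extinction.

This covers the circular datum of the two-dimensional AC experiment in [1]. In our units that experiment has $T=50$ and $S=1/8$, and the factor in (1.1) exceeds $10^{100}$.

## 4. Conclusion

For the Allen–Cahn equation with developed interfaces, we have shown the following.

- On the time scale of interface motion, the estimate with the factor $\exp(c/\epsilon^2)$ can be replaced by one whose constant is independent of $\epsilon$, in every dimension and past all singularities.
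- For $d\le3$ the dependence on the loss is optimal up to a logarithm.
- The estimate holds for the Residuals-RAE training loss on Latin hypercube points, without assuming that training converges.

The results have limits. We do not claim optimality for $d\ge4$, or for the exponent $1/(d+1)$. The required number of collocation points still grows with $1/\epsilon$. At fixed $\epsilon$, the linear bound (1.1) is the smaller one once the loss is exponentially small. The Cahn–Hilliard estimates of [1] are not addressed.

## Appendix A. Auxiliary results

**Lemma A.1.** *Let $A\ge0$ be a constant matrix and $c_1\in\mathbb R$. A bounded upper semicontinuous viscosity subsolution of $b_s-A:\nabla^2b\le c_1$ on an open set is a distributional subsolution.*

Indeed, its sup-convolutions in $(x,s)$ are semiconvex subsolutions on slightly smaller sets. They satisfy the inequality almost everywhere by Alexandrov's theorem, the singular parts of their Hessians are nonnegative, and they decrease to $b$.

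**Lemma A.2 (Hardy–Littlewood).** *For a finite positive measure $\pi$ on $\mathbb R$, the set of $a$ with $\sup_{k>0}\pi([a-k,a+k])/2k>\lambda$ has measure at most $3\pi(\mathbb R)/\lambda$.*

**Lemma A.3 (Carlen–Lieb–Loss [29]).** *For a uniform permutation $\pi$ of $\{1,\dots,M\}$ and functions $\phi_i\ge0$,*
$$\mathbb E\prod_i\phi_i(\pi(i))\le\prod_i\Big(\frac1M\sum_j\phi_i(j)^2\Big)^{1/2}.$$

## Appendix B. Proofs of the Main Lemmas

**Proof of Lemma 3.1.** Let $v$ be the periodic solution of
$$v_t-\epsilon^2\Delta v+v=\partial_tu_\theta-\epsilon^2\Delta u_\theta+u_\theta,\qquad v(0)=\psi.$$
The right side is bounded and $\psi$ is Lipschitz, so $v\in\mathcal V$. Let $\mathcal K_t$ be the periodic kernel of $e^{-t}e^{t\epsilon^2\Delta}$. Green's formula gives, for $z=u_\theta-v$,
$$z(x,t)=\mathcal K_t*R_{tb}+\epsilon^2\sum_i\int_0^t\!\!\int_{\Gamma_i}\big(\mathcal K_{t-t'}(x-x')R_{sb2}+\partial_i\mathcal K_{t-t'}(x-x')R_{sb1}\big)\,dx'dt'.$$
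For fixed $x_i$, the two boundary terms are convolutions in time and in the other coordinates. We use the identity
$$\int_0^\infty(4\pi\epsilon^2t)^{-1/2}e^{-t-b^2/4\epsilon^2t}\,dt=\frac{e^{-|b|/\epsilon}}{2\epsilon}$$
and its derivative in $b$. They show that the two kernels, including the factor $\epsilon^2$, have $L^1$ norms at most $\epsilon\varpi(x_i)$ and $\varpi(x_i)$, where
$$\varpi(b)=\tfrac12\sum_{n\in\mathbb Z}e^{-|b-1-2n|/\epsilon}\le2,\qquad\int_{-1}^1\varpi^2\le2\epsilon.$$
Young's inequality gives $|z|\le C$ and $\|z\|_{L^2(\Omega)}\le C\mathcal E_G$. The residual of $v$ equals $R_{int}+z+f(v)-f(u_\theta)$, which proves the first bound.

Now test the equation for $\hat u=u_\theta-u$ with $\hat u$. Since $f'\ge-1$,
$$2\epsilon^2\|\nabla\hat u\|^2_{L^2(\Omega)}\le\mathcal E_G^2+3\|\hat u\|^2_{L^2(\Omega)}+2\epsilon^2\sum_i\int_0^T\!\!\int_{\Gamma_i}[\hat u\,\partial_i\hat u].$$
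Admissibility and $\epsilon|\nabla u|\le1$ give $|[\hat u\,\partial_i\hat u]|\le C(\epsilon^{-1}|R_{sb1}|+|R_{sb2}|)$. So the last term is at most $C\sqrt{\epsilon T}\,\mathcal E_G$. The second bound follows from $\hat u=(v-u)+z$. ∎

**Proof of Lemma 3.2.** Put $Z'=\epsilon\nabla v$, $g=(1-v^2)/\sqrt2$ and $Z=(Z',g)$. Then $2\epsilon\mu=|Z|^2$ and $2\epsilon\xi=|Z'|^2-g^2$. Differentiation gives
$$Z_s-\Delta Z=\epsilon^{-2}N+(\epsilon\nabla r,-\sqrt2\,vr),\qquad N=-f'(v)Z+\sqrt2\,(|Z'|^2-g^2)(0,1).\tag{B.1}$$
Let $Y$ be $Z$ minus its projection onto the convex cone $\{|Z'|\le g\}$. The map $Z\mapsto Y$ is the gradient of $\frac12|Y|^2$ and is firmly nonexpansive. Hence $\nabla Y:\nabla Z\ge|\nabla Y|^2$. Also $Y=0$ at $s=0$, because $|\nabla\varphi_0|\le1$.

We claim that $Y\cdot N\le-(1+v^2)|Y|^2$. Note that $f'(v)=1+v^2-2\sqrt2\,g$. There are three cases.

- If $|Z'|\le g$, then $Y=0$.
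- If $|g|<|Z'|$, then $Y=\frac12(|Z'|-g)(\nu,-1)$ and $Y\cdot Z=|Y|^2=\frac12(|Z'|-g)^2$. So $Y\cdot N=-\big(1+v^2+\sqrt2(|Z'|-g)\big)|Y|^2$.
- If $g\le-|Z'|$, then $Y=Z$ and $Y\cdot N\le-(1+v^2+2\sqrt2|g|)|Z|^2+\sqrt2|g|^3$.

This proves the claim. Since $Z\in L^2(H^1)\cap H^1(H^{-1})$, we may test (B.1) with $Y$:
$$\frac12\frac d{ds}\int|Y|^2+\int|\nabla Y|^2+\epsilon^{-2}\int(1+v^2)|Y|^2\le\int|r|\big(\epsilon\sqrt d\,|\nabla Y|+\sqrt2\,|v||Y|\big).$$
Young's inequality gives $\epsilon^{-2}\iint|Y|^2\le\frac{d+2}4\epsilon^2\iint r^2$. Set $y=\epsilon^{-3/2}|Y|$. In all three cases $|Z'|-g\le\sqrt2|Y|$ and $\xi^+\le|Y||Z|/\epsilon$, which are the two pointwise bounds. ∎

**Proof of Lemma 3.3.** Put $\varrho=\Lambda\ell$. Fix a smooth $\Psi_1$ on $\mathbb R^d$ that equals $-\ln|x|$ for $|x|\ge e^{-2}$ and is at least $2$ elsewhere. Let $\Psi=\Psi_1(\cdot/\varrho)$ and
$$b_0(x,s)=\max\Big\{0,\ \sup_{x'\in K_s}\Psi(x-x')\Big\}.$$
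This function is bounded, periodic, upper semicontinuous and $C_3/\varrho$-Lipschitz in $x$, with $C_3\ge1$.

*Step 1.* We claim that, for each fixed $|q|\le1$, in the viscosity sense,
$$\partial_sb_0-A_q:\nabla^2b_0\le C\varrho^{-2}\ \text{ everywhere},\qquad \partial_sb_0-A_q:\nabla^2b_0\le0\ \text{ on }\{b_0<2\}.\tag{B.2}$$
Let $\chi$ touch $b_0$ from above at $(x_0,s_0)$, with $s_0>0$. If $b_0=0$ there, then $\chi$ has a local minimum and both inequalities hold.

Otherwise $b_0(x_0,s_0)=\Psi(x_0-x_1)$ for some $x_1\in K_{s_0}$. Then $\nabla\chi=\nabla\Psi$ and $\nabla^2\chi\ge\nabla^2\Psi$, with $\Psi$ evaluated at $x_0-x_1$. For any matrix $O$, the function
$$\Xi(x',s)=\chi\big(x_0+O(x'-x_1),s\big)-\Psi\big(x_0-x_1+(O-I)(x'-x_1)\big)$$
has a local minimum on $K$ at $(x_1,s_0)$, and its gradient there is $\nabla\Psi$. With $O=0$, (P1) gives $\chi_s\le C\varrho^{-2}$. Together with $\nabla^2\chi\ge-C\varrho^{-2}I$, this proves the first inequality.

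If $0<b_0<2$, then $\nabla^2\Psi=|x_0-x_1|^{-2}(2n\otimes n-I)$, where $n$ is the direction of $x_0-x_1$. Let $q$ be a unit vector. After changing its sign, it makes an angle $\vartheta\le\pi/2$ with $n$. Let $O$ be the rotation in the plane of $n$ and $q$ with $On=q$. Choose an orthonormal basis $\tau_1,\dots,\tau_{d-1}$ of $n^\perp$ in which $O$ moves only $\tau_1$. The vectors $O\tau_i$ form an orthonormal basis of $q^\perp$, so (P1) gives
$$\chi_s\le A_q:\nabla^2\chi-\frac{\sin^2\vartheta-(1-\cos\vartheta)^2}{|x_0-x_1|^2}\le A_q:\nabla^2\chi.$$
Taking $q=n$ and using $\nabla^2\chi(n,n)\ge0$ also gives $\chi_s\le\Delta\chi$. Convex combinations cover all $|q|\le1$. This proves (B.2). By Lemma A.1, it holds in distributions.

*Step 2.* Let $b$ be the spatial mollification of $b_0$ at radius $\varrho/(2C_3)$. Then $|b-b_0|\le\frac12$ and $\varrho|\nabla b|+\varrho^2|\nabla^2b|\le C$. Where $b<1$, the whole mollifying ball lies in $\{b_0<2\}$. Hence
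$$b_s\le A_q:\nabla^2b+C\varrho^{-2}1_{\{b\ge1\}}.$$
Let $F$ be smooth and nondecreasing, with $F(z)=e^z$ for $z\le-1$ and $F=1$ for $z\ge0$. Set $\zeta=F(\Lambda(b-1))$. Property 1 is immediate, and property 2 follows from $F'+|F''|\le CF$.

The chain rule, justified by mollifying $b$ in time, gives
$$\partial_s(\zeta^2)\le A_q:\nabla^2(\zeta^2)-2A_q(\nabla\zeta,\nabla\zeta)-2\Lambda^2\zeta F''A_q(\nabla b,\nabla b).$$
Since $F''<0$ only where $\zeta\ge1/e$, the last term is at most $C\ell^{-2}\zeta^4$. Taking the infimum over a countable dense set of $q$ gives property 3. ∎

**Proof of Lemma 3.4.** *Step 1: reduction to points of high density.* Multiply $h=\Delta v-\epsilon^{-2}f(v)$ by $\epsilon\zeta^4f(v)$ and integrate. Using $\epsilon|\nabla\zeta|\le\zeta/8$ and Young's inequality, we get
$$\int\zeta^4\Big(\epsilon\big(f'(v)-\tfrac14\big)|\nabla v|^2+\frac{f(v)^2}{2\epsilon}\Big)\le\epsilon^3\int\zeta^4h^2.$$
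Let $N=\{|v|<\frac34\}$. The bracket is at least $\frac12\mu$ off $N$ and at least $-\frac52\mu$ on $N$. On $N$, Lemma 3.2 gives $c/\epsilon\le\mu\le C/\epsilon+C\epsilon^2y^2$. Therefore
$$X\le C\epsilon^{-1}\int_N\zeta^4+C\epsilon^2\mathcal D.\tag{B.3}$$

Partition $\mathbb T$ into equal cubes $Q$ with diameter in $[\epsilon/2,\epsilon]$. On each cube, $\zeta$ varies by a factor less than $2$. The $W^{1,1}$ Sobolev inequality for $w=((1-v^2)^+)^2$ gives
$$|N\cap Q|^{\frac{d-1}d}\le C\int_Q\big(|\nabla w|+w/\epsilon\big)\le C\int_Q\mu.$$
If $\int_Q\mu<c_0\epsilon^{d-1}$, it follows that $\epsilon^{-1}|N\cap Q|\le Cc_0^{1/(d-1)}\int_Q\mu$. For small $c_0$, these cubes contribute at most $X/2$ to (B.3). Let $\mathcal G$ be the union of the other cubes. Then
$$X\le C\int_{\mathcal G}\zeta^4\mu+C\epsilon^2\mathcal D,\qquad\text{and}\qquad\int_{B_\epsilon(x)}\mu\ge c_0\epsilon^{d-1}\ \text{ for }x\in\mathcal G.\tag{B.4}$$

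*Step 2: an isoperimetric bound.* For $j\ge1$ put
$$\chi_j=\min\{1,(2^{j+2}\zeta-1)^+\},\qquad a_j=\int_{\{\zeta>2^{-j-2}\}}\mu,\qquad \mathcal G_j=\mathcal G\cap\{\zeta>2^{-j}\},$$
$$w_j=|\operatorname{div}(\chi_j^2\Sigma)|+\epsilon^{-1}\chi_j^2\xi^+,\qquad \mathcal D_j=\int\big(\epsilon\chi_j^2h^2+\Sigma_+(\nabla\chi_j,\nabla\chi_j)+y^2\big).$$
We have $\epsilon|\nabla\chi_j|\le1$ and $|\Sigma_+\nabla\chi_j|^2\le\mu\,\Sigma_+(\nabla\chi_j,\nabla\chi_j)$. So (3.3), Lemma 3.2 and the Cauchy–Schwarz inequality give $\int w_j\le C(a_j\mathcal D_j)^{1/2}$.

Let $x\in\mathcal G_j$ and $\vartheta(\rho)=\rho^{1-d}\int_{B_\rho(x)}\chi_j^2\mu$. Since $\chi_j=1$ on $B_\epsilon(x)$, we have $\vartheta(\epsilon)\ge c_0$. Apply the divergence theorem on $B_\rho(x)$ to the vector field $x'\mapsto\chi_j^2\,\Sigma\,(x'-x)$. With $\Sigma\le\mu I$ and (3.3), this yields
$$\vartheta'(\rho)\ge-\rho^{1-d}\int_{B_\rho(x)}w_j\qquad\text{for almost every }\rho\in[\epsilon,1].$$

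Set $\rho_j=(3a_j/c_0)^{1/(d-1)}>\epsilon$, and suppose first that $\rho_j\le1$. Then $\vartheta(\rho_j)\le c_0/3<c_0/e$, so $\vartheta'\ge-\vartheta/\rho_j$ cannot hold almost everywhere on $[\epsilon,\rho_j]$. Hence some ball centred at $x$ satisfies $\int_{B_\rho}\chi_j^2\mu\le\rho_j\int_{B_\rho}w_j$. Besicovitch's covering theorem gives $\int_{\mathcal G_j}\mu\le C\rho_j\int w_j$. Here $\rho_j\le Ca_j^{1/p}$, because $p\ge d-1$.

If instead $\rho_j>1$, then $\int_{\mathcal G_j}\mu\le a_j\le Ca_j^{1+1/p}$. In both cases,
$$\int_{\mathcal G_j}\mu\le Ca_j^{1/p}\,a_j^{1/2}(\mathcal D_j+a_j)^{1/2}.$$

*Step 3: summation.* Since $a_j\le4^{j+2}m$ and $p\ge2$, we have $a_j^{1/p}\le C2^jm^{1/p}$. The functions $\nabla\chi_j$ are nonzero on essentially disjoint sets. Summing geometric series therefore gives
$$\sum_j16^{-j}a_j\le CX,\qquad\sum_j4^{-j}(\mathcal D_j+a_j)\le C(\mathcal D+m).$$
By the Cauchy–Schwarz inequality,
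$$\int_{\mathcal G}\zeta^4\mu\le C\sum_j16^{-j}\int_{\mathcal G_j}\mu\le Cm^{1/p}X^{1/2}(\mathcal D+m)^{1/2}.$$
Insert this in (B.4) and apply Young's inequality. ∎

**Proof of Lemma 3.5.** We use the original time $t$. Let $\mathcal L=\partial_t-\epsilon^2\Delta+f'(u^a)$, $w=\sqrt2\,\epsilon\,\partial_au^a$ and $g=1-(u^a)^2$. Both $w$ and $\nabla u^a$ are annihilated by $\mathcal L$. Initially $w=g\ge\sqrt2\,\epsilon|\nabla u^a|$, so $w\ge\sqrt2\,\epsilon|\nabla u^a|$ for all times. Consequently
$$\mathcal L(g-w)=2\epsilon^2|\nabla u^a|^2-g^2\le-(g+w)(g-w),$$
and the maximum principle gives $g\le w$. It follows that
$$f'(z)\ge1-3w\qquad\text{whenever }|z-u^a|\le\tfrac16.\tag{B.5}$$

Let $\mathcal R$ be the residual of $v$. Let $\chi$ be a smooth nonincreasing cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set
$$b(t)=\int_0^t\chi(t-t')\,e^{(t-t')(1+\epsilon^2\Delta)}|\mathcal R(t')|\,dt'.$$
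Then $b\ge0$ and $\|b\|_{L^2(\Omega)}\le C\alpha$. The $L^2$–$L^\infty$ heat kernel bound gives
$$b_t-\epsilon^2\Delta b-b\ge|\mathcal R|-\rho,\qquad\rho(t)=C\epsilon^{-d/2}\int_{(t-2)^+}^{(t-1)^+}\|\mathcal R(t')\|_{L^2}\,dt'.$$
Here $\rho\le C\alpha$ and $\int_0^T\rho\le C\sqrt T\alpha$.

Let $\kappa'+\kappa=\rho$ with $\kappa(0)=0$, and let $a(t)=3\sqrt2\,\epsilon\int_0^t\kappa$. Then $0\le\kappa\le C\alpha\le\frac16$ and $0\le a(t)\le k$. By (B.5), the residual of $u^{a(t)}+\kappa$ is at least
$$3\kappa w+\kappa'+\kappa(1-3w)=\rho.$$
Since $f'\ge-1$, the residual of $u^{a(t)}+\kappa+b$ is at least $|\mathcal R|$. The lower barrier is symmetric. The comparison principle gives
$$u^{-k}-\kappa-b\le v\le u^{k}+\kappa+b.$$
Since $u^{-k}\le u\le u^k$ and $u^k-u^{-k}\le2$, the lemma follows. ∎
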